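# The Cost of Representing Robust Hierarchical Clustering Methods: Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson, Mémoli, and Segarra describe robust hierarchical clustering methods for directed networks by collections of example networks, called representers. We show that such descriptions can be unavoidably enormous, even for simple methods that run in polynomial time. We start from any admissible method defined by finitely many motifs and recluster its clusters until none splits. The resulting method, its excisive envelope, is robust. Our first result is a dichotomy. Either the original method was already excisive, and finitely many representers suffice, or describing the envelope on $n$-node networks requires a representer of treewidth $\Theta(n)$. In the second case, the number of representers with at most $n$ nodes needed is $2^{\Theta(n\log n)}$. Our second result concerns semi-reciprocal clustering with parameter $t$ and allows representers of any size. The total size needed for its envelope is $2^{\Theta(n\log n)}$ for every $t\ge4$, and at least exponential for $t=3$. These bounds persist if the output may be wrong by an arbitrary factor. All the bounds are unconditional.

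## 1. Introduction

A hierarchical clustering method turns a network of possibly asymmetric dissimilarities into a dendrogram. Two axioms single out the admissible methods [5]. Carlsson, Mémoli, and Segarra [8] call a method robust if it is excisive, linear scale preserving, and stable. They relate robustness to a generative model in which one lists networks, the representers, that should count as units of clustering. Two nodes then merge when they are joined by overlapping images of representers.

The usefulness of this model depends on how many representers are needed and how complicated they are. The general construction in [8] uses every cluster of every network. The examples there are far smaller. Reciprocal clustering needs one representer. Nonreciprocal clustering needs infinitely many, but a single directed $n$-cycle handles all networks with at most $n$ nodes. One might therefore hope that every efficient robust method has a short description, at least approximately and for a given network size.

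We show that this fails for a natural family of methods. The example of a non-excisive method in [8] is semi-reciprocal clustering: one of its clusters may split when clustered in isolation. The obvious remedy is to recluster until nothing splits. This gives a robust polynomial-time method, which we call the *excisive envelope*. We determine the cost of describing such envelopes by representers.

**Contributions.** We prove the following.

i) The envelope of every motif method (Section 2.2) is robust and computable in polynomial time. On $n$-node networks it is described by representers of total size $2^{O(n\log n)}$ (Proposition 3.3).

ii) For *every* non-excisive motif method, such a description needs a representer of treewidth linear in $n$. If representers have at most $n$ nodes, then $2^{\Theta(n\log n)}$ of them are needed (Theorem 4.4).

iii) For semi-reciprocal clustering with $t\ge4$, the total size bound in i) is optimal up to the constant in the exponent. This holds for representers of any size and for approximation within any factor (Theorem 5.1).

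**Related work.** Excisiveness and representability were connected for finite metric spaces in [4] and for networks in [7, 8]. Representers with two marked nodes were introduced for directed graphs by Mémoli and Pinto [12]. The earlier lower bounds that we know of exclude only finite collections. Besides nonreciprocal clustering [8], Agdur [1] gives such an example for graphs and injective maps. In both cases, at most $n$ representers of treewidth two suffice on $n$-node inputs. The conclusion of [8] asks how computational complexity relates to the structure of the representers. Our results show that efficiency of a method bounds neither their total size by a polynomial nor their treewidth by a sublinear function.

Three of our ideas have precedents. Reclustering is analogous to the classical passage from quasi-components to components in topology. Our treewidth argument isolates a piece of intermediate size, as in the width bounds of Ben-Sasson and Wigderson [2]; see also [3] for a related separation between polynomial time and local consistency. Our size bound is inspired by Fox colorings of knots [9], where a prime that admits a nontrivial coloring must divide a nonzero determinant.

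**Paper outline.** Section 2 fixes definitions. Section 3 constructs the envelope and proves the upper bound. Section 4 presents the dichotomy, and Section 5 treats semi-reciprocal clustering. The two longer proofs are in Appendix A.

## 2. Preliminaries

A network $N=(X,A_X)$ is a finite set with a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A method $\mathcal H$ assigns to it an ultrametric $u_X$. The *clusters at resolution* $\delta$ are the classes of the relation $u_X\le\delta$. For $B\subseteq X$, we write $u_B$ for the output on the subnetwork induced by $B$. The *height* of $B$ is
$$h(B):=\max_{x,x'\in B}u_B(x,x').$$

### 2.1. Admissible, robust, and representable methods

We follow [8]. A method is *admissible* if it satisfies two axioms.

*(A1) Value.* The nodes of a two-node network merge at the larger of its two dissimilarities.

*(A2) Transformation.* If $\phi:X\to Y$ is dissimilarity reducing, meaning that $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

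In particular, $u_X\le u_B$ on $B\times B$. A method is *robust* if it has three further properties.

*(P1) Excisiveness.* For every cluster $B$ at every resolution, $u_B=u_X|_{B\times B}$.

*(P2) Linear scale preservation.* Multiplying $A_X$ by $\alpha>0$ multiplies $u_X$ by $\alpha$.

*(P3) Stability.* The method is Lipschitz for the Gromov–Hausdorff distance between networks.

A *representer* $\omega=(X_\omega,A_\omega)$ has a finite set of at least two nodes, and positive dissimilarities defined on some ordered pairs of distinct nodes. These pairs, with directions ignored, must form a connected graph. Connectivity and treewidth in $\omega$ refer to this graph. The expansion constant of a map $\phi:X_\omega\to X$ is
$$L(\phi):=\max_{(z,z')\in\operatorname{dom}A_\omega}\frac{A_X(\phi(z),\phi(z'))}{A_\omega(z,z')}.$$
For a collection $\Omega$ of representers, let $\lambda^\Omega_X(x,x')$ be the infimum of $L(\phi)$ over all $\omega\in\Omega$ and all $\phi:X_\omega\to X$ whose image contains $x$ and $x'$. Put
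$$u_X^\Omega(x,x'):=\min_{x=x_0,\dots,x_l=x'}\ \max_i\ \lambda^\Omega_X(x_i,x_{i+1}).$$

*(P4) Representability.* The output equals $u^\Omega$ for some $\Omega$ whose dissimilarities all lie in one compact subinterval of $(0,\infty)$.

From [8, Section 5] we use only the implication that an admissible representable method is robust. We verify (P4) directly where it is needed. Our lower bounds do not assume that the dissimilarities in $\Omega$ are bounded.

### 2.2. Motif methods

A *motif* is a representer with two distinct marked nodes. Fix a finite nonempty collection $\Gamma$ of motifs. Let $r$ be the largest number of nodes of a motif, and let $D$ be the largest dissimilarity in a motif.

A *witness* in a network $N$ is a map $\psi$ from a motif in $\Gamma$ to $X$. Its *cost* is $L(\psi)$, its *ends* are the images of the marked nodes, and its *support* is its image. Let $u_X(x,x')$ be the least $\delta$ for which $x$ and $x'$ are joined by a chain whose consecutive nodes are the ends of witnesses of cost at most $\delta$.

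This is a symmetrization followed by single linkage. It yields an ultrametric and satisfies (A2) and (P2). We call it a *motif method* if it also satisfies (A1). Every admissible method with finitely many representers is a motif method: mark each pair of nodes of each representer in turn. The difference is that a witness merges only its ends, while a representer merges its whole image.

**Example 2.1 (semi-reciprocal clustering).** Let $t\ge3$ and $k=t-1$. The admissible method $\mathcal H^{\mathrm{SR}(t)}$ of [6, 8] joins two nodes at resolution $\delta$ when each reaches the other in at most $k$ steps of dissimilarity at most $\delta$. It then takes the transitive closure. This is the motif method of the directed cycle on $\mathbb Z_{2k}$, with unit dissimilarities and marked nodes $0$ and $k$.

## 3. Excisive envelopes

### 3.1. Reclustering

The *excisive envelope* $\widehat{\mathcal H}$ of an admissible method $\mathcal H$ has output
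$$\hat u_X(x,x'):=\min\{h(B)\ :\ x,x'\in B\subseteq X\}.\tag{3.1}$$
*Reclustering* at resolution $\delta$ starts from the partition $\{X\}$. Each round replaces every block $B$ by the clusters of $u_B$ at resolution $\delta$.

**Proposition 3.1.** *The envelope is the pointwise smallest admissible excisive method with output at least $u$. It is also the only admissible excisive method that gives every network the same height as $\mathcal H$. Reclustering reaches its clusters in at most $|X|-1$ rounds.*

*Proof.* By (A2), we have $u\le\hat u$, and $h(B\cup B')\le\max(h(B),h(B'))$ whenever $B$ and $B'$ intersect. Hence $\hat u$ is an ultrametric. Taking $B=X$ in (3.1) shows that heights are preserved, which also gives (A1). A dissimilarity reducing map satisfies $h(\phi(B))\le h(B)$, which gives (A2). If $x,x'$ lie in a cluster of $\hat u$, then every minimizer in (3.1) lies in that cluster. This gives (P1).

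Let $\mathcal H'$ be admissible and excisive with $u'\ge u$. Its cluster $B$ containing $x,x'$ at resolution $u'_X(x,x')$ has $h(B)\le h'(B)\le u'_X(x,x')$. Thus $\hat u\le u'$. In particular, an admissible excisive method equals its own envelope, so it is determined by its heights.

Reclustering never splits a set of height at most $\delta$, and it stops when every block has height at most $\delta$. The final blocks are therefore the clusters of $\hat u$. Every round before it stops increases the number of blocks. ∎

**Example 3.2.** For $k\ge2$ and $\theta>1$, let $N_{k,\theta}$ have nodes $\mathbb Z_{2k}$, with $A(j,j+1)=1$ and all other off-diagonal dissimilarities equal to $\theta$. A witness for $\mathcal H^{\mathrm{SR}(k+1)}$ of cost less than $\theta$ advances by $0$ or $1$ at each of its $2k$ steps and returns to its start. It is therefore constant or a rotation. At resolutions in $[1,\theta)$ the clusters are the antipodal pairs, and a second round splits each pair. The network $N_{2,2}$ is the counterexample to excisiveness in [8].

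### 3.2. Models and an upper bound

Let $n\ge2$ and $\kappa\ge1$. A collection $\Omega$ is an *$(n,\kappa)$-model* of $\widehat{\mathcal H}$ if

- $u^\Omega\ge\hat u$ on all networks, and
- $u^\Omega\le\kappa\hat u$ on all networks with at most $n$ nodes.

Its *size* is $\sum_{\omega\in\Omega}|X_\omega|$. Any part of a representation of $\widehat{\mathcal H}$ that suffices for networks with at most $n$ nodes is an $(n,1)$-model. A collection with $\alpha\hat u\le u^\Omega\le\alpha\kappa\hat u$ for some $\alpha>0$ becomes an $(n,\kappa)$-model for every $n$ after rescaling.

**Proposition 3.3.** *The envelope of a motif method is representable, robust, and computable with polynomially many arithmetic operations and comparisons. It has an $(n,1)$-model $\Omega_n$ of size $2^{O(n\log n)}$ whose representers have at most $n$ nodes.*

*Proof.* For $2\le s\le n$, consider every list $\psi_1,\dots,\psi_{s-1}$ of maps from motifs to $\{1,\dots,s\}$ whose pairs of ends form a spanning tree. Each list defines a representer. For $z\ne z'$, let $A_\omega(z,z')$ be the least dissimilarity of a motif pair sent to $(z,z')$, if there is one. Let $\Omega_n$ collect these representers. Its size is at most $\sum_{s\le n}s(|\Gamma|s^r)^{s-1}=2^{O(n\log n)}$.

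For a map $\phi$ from such a representer to a network, $L(\phi)=\max_jL(\phi\circ\psi_j)$. The witnesses $\phi\circ\psi_j$ lie in the image of $\phi$, and their ends connect it. So that image has height at most $L(\phi)$, and $u^{\Omega_n}\ge\hat u$.

Conversely, a set $B$ with $2\le|B|\le n$ has a spanning tree of witnesses with supports in $B$ and costs at most $h(B)$. This tree gives a member of $\Omega_n$ that maps onto $B$ with expansion at most $h(B)$. Thus $\Omega_n$ is an $(n,1)$-model.

The union of the $\Omega_n$ represents $\widehat{\mathcal H}$ and uses only the finitely many dissimilarities of $\Gamma$. This gives (P4), and hence robustness. Finally, every value of $\hat u$ is one of $O(|X|^2)$ ratios of a network dissimilarity to a motif dissimilarity. For each ratio, a round of reclustering examines $O(|X|^r)$ witnesses. ∎

## 4. A dichotomy for motif methods

### 4.1. Frames and assembled networks

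Fix a motif method $\mathcal H$. We first show that every representer in a model contains a tree like those used above.

**Lemma 4.1.** *Let $\omega$ belong to an $(n,\kappa)$-model of $\widehat{\mathcal H}$. There are $|X_\omega|-1$ maps $\psi_j$ from motifs to $X_\omega$ such that:*

- *their pairs of ends form a spanning tree of $X_\omega$;*
- *each support is connected in $\omega$;*
- *$L(\phi\circ\psi_j)\le L(\phi)$ for every map $\phi$ from $\omega$ to a network.*

*Proof.* Make $\omega$ a network by assigning $2D$ to all undefined off-diagonal pairs. The identity has expansion $1$, so $u\le\hat u\le u^\Omega\le1$ on this network. Choose a spanning tree of witnesses of cost at most $1$. Each sends every defined pair of its motif either to a single node or to a pair of no larger dissimilarity. Such a pair has dissimilarity at most $D$, so it is defined in $\omega$. The last two assertions follow. ∎

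We fix such maps for each $\omega$ and call them its *frame*.

Our hard inputs all come from one construction. Fix a network $N_0=(X_0,A_0)$ and a number $\theta>1$. Take a finite set $I$ of *sites* and a finite list of *labelings* $f_e:X_0\to I$. The *assembled network* $G$ consists of:

- one hub node for each site;
- one copy of $N_0$ for each labeling $f_e$;
- for each node $x$ of copy $e$, a *tail*, which is a path of $2r$ edges from $x$ to the hub of $f_e(x)$, with new interior nodes.

Tail edges have dissimilarity $1$ in both directions. Every off-diagonal dissimilarity not yet specified is $K:=\max(\theta D,\max A_0)$. The network has $|I|$ hubs and $2r|X_0|$ further nodes per labeling. Let $\sigma$ send each hub, and all nodes of the tails ending there, to its site. Thus $\sigma=f_e$ on copy $e$.

We say that $\omega$ *crosses* $G$ if some map $\phi$ from $\omega$ to $G$ has $L(\phi)<\theta$ and $\sigma\circ\phi$ nonconstant.

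**Lemma 4.2.** *An assembled network has the following properties.*

(a) *For $S\subseteq I$, cluster the subnetwork $\sigma^{-1}(S)$ at resolution $1$. Nodes with the same site lie in one cluster. If $f_e(X_0)\subseteq S$ and $u_{X_0}(x,x')\le1$, then the sites $f_e(x)$ and $f_e(x')$ lie in one cluster.*

(b) *If $\psi$ is a witness in $G$ of cost less than $\theta$, then either $\sigma\circ\psi$ is constant, or $\sigma\circ\psi=f_e\circ\psi'$ for some $e$ and some witness $\psi'$ in $N_0$ of cost less than $\theta$.*

(c) *Fix a node $y$. The witnesses of cost less than $\theta$ whose supports contain $y$ together meet only one site, or only sites in $f_e(X_0)$ for a single $e$.*

(d) *Suppose that $G$ has at most $n$ nodes, at least two sites, and height at most $1$. If $\kappa<\theta$, then every $(n,\kappa)$-model has a member that crosses $G$.*

*Proof.* Part (a) follows from (A1) for the tail edges and (A2) for the inclusions.

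For (b) and (c), consider the graph whose edges are the tail edges and the pairs within a copy. A witness of cost less than $\theta$ uses only dissimilarities below $K$, so its support is connected in this graph. If the support contains $y$, it lies in the ball of radius $r-1$ about $y$.

If this ball meets no copy, then $\sigma$ is constant on it. If it meets copy $e$, then all its nodes are within distance $2r-2$ of that copy. They lie in the copy or in the interiors of its tails. On this set, collapsing each tail to its node in the copy is a dissimilarity reducing map $\rho$ to $N_0$, because $K\ge\max A_0$. Since $\sigma=f_e\circ\rho$ there, (c) follows, and (b) follows with $\psi'=\rho\circ\psi$.

For (d), two distinct hubs have $u^\Omega\le\kappa<\theta$. A chain attaining this bound has two consecutive nodes with different sites and $\lambda^\Omega<\theta$. ∎

### 4.2. The dichotomy

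Any failure of excisiveness lets us join two sites *on condition that a third is present*.

**Lemma 4.3.** *If $\mathcal H$ is not excisive, there are a network $N_0$, a number $\theta>1$, and a partition of $X_0$ into nonempty sets $P,Q,R$ such that:*

- *$u_{X_0}(x,x')\le1$ for some $x\in P$ and $x'\in Q$;*
- *$u_{X_0}\ge\theta$ on $(P\cup Q)\times R$;*
- *$u_{P\cup Q}\ge\theta$ on $P\times Q$.*

*Proof.* Some network $N_0$ has a cluster $B$ and nodes $x,x'\in B$ with $u_B(x,x')>u_{X_0}(x,x')$. Rescale so that $u_{X_0}(x,x')=1$. The cluster $B'$ of $x$ at resolution $1$ lies in $B$, so $u_{B'}(x,x')>1$. Let $P$ be the cluster of $x$ for $u_{B'}$ at resolution $1$. Put $Q=B'\setminus P$ and $R=X_0\setminus B'$. Both are nonempty. The finitely many values in the last two conditions all exceed $1$, so we may take $\theta$ to be their minimum. ∎

Write $(i,j\mid l)$ for the labeling that sends $P,Q,R$ to $i,j,l$, respectively. For a network assembled from such triples, Lemma 4.2 gives two rules.

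**(T1)** If $(i,j\mid l)$ is listed and $i,j,l\in S$, then $i$ and $j$ lie in one cluster of $\sigma^{-1}(S)$ at resolution $1$.

**(T2)** If a witness of cost less than $\theta$ has ends in different sites, then these sites are $i$ and $j$ for a listed triple $(i,j\mid l)$, and the support meets site $l$.

For (T2), the ends of $\psi'$ in Lemma 4.2(b) lie in different parts. The second condition of Lemma 4.3 places them in $P$ and $Q$. The third forces the support to meet $R$.

**Theorem 4.4.** *Let $\mathcal H$ be a motif method. If $\mathcal H$ is excisive, then $\widehat{\mathcal H}=\mathcal H$ is represented by a finite collection. Otherwise there are $\theta>1$, $c>0$, and $n_0$ such that, for $n\ge n_0$ and $1\le\kappa<\theta$, every $(n,\kappa)$-model $\Omega$ of $\widehat{\mathcal H}$ satisfies the following.*

(i) *Some representer in $\Omega$ has treewidth at least $cn$.*

(ii) *If all representers in $\Omega$ have at most $n$ nodes, then $|\Omega|\ge2^{cn\log n}$.*

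The proof is in Appendix A.1. By Proposition 3.3, both bounds are optimal up to the value of $c$. Part (i) places no restriction on the number or the sizes of the representers.

The same construction shows that reclustering can be slow, and that the envelope is unlikely to have a fast parallel algorithm.

**Proposition 4.5.** *For every non-excisive motif method, reclustering takes $\Theta(n)$ rounds in the worst case. Deciding whether $\hat u_X(x,x')\le1$ is P-complete for networks with dissimilarities in a suitable fixed finite set.*

*Proof.* By (T1) and (T2), a round at resolution $1$ splits a block of sites $S$ into the components formed by the pairs $ij$ with $(i,j\mid l)$ listed and $i,j,l\in S$. Take sites $0,\dots,m$ and triples $(0,j\mid j-1)$ for $2\le j\le m$. Round $j$ splits off exactly site $j$, and the network has $O(m)$ nodes.

Evaluating monotone circuits of fan-in two is P-complete under logarithmic-space reductions [10]. Given a circuit, take a site $\top$ and a site for each input and gate. List these triples:

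- $(\top,v\mid\top)$ for a true input $v$;
- $(\top,v\mid v_1)$ and $(\top,v\mid v_2)$ for $v=v_1\vee v_2$;
- $(\top,v^*\mid v_1)$ and $(v^*,v\mid v_2)$ for $v=v_1\wedge v_2$, where $v^*$ is a new site.

The true inputs and gates, together with their new sites and $\top$, form a set of height at most $1$. Conversely, a site $v$ in the final block of $\top$ is connected to $\top$ by triples within that block. Hence $v$ is a true input, an OR gate with an argument in the block, or an AND gate with both arguments in the block. By induction along the circuit, $v$ is true. Membership in P follows from Proposition 3.3. ∎

A weaker conclusion holds without the motif assumption.

**Proposition 4.6.** *If $\mathcal H$ is admissible and linear scale preserving but not excisive, then no finite collection represents $\widehat{\mathcal H}$.*

*Proof.* Suppose that a finite collection does, so that $\widehat{\mathcal H}$ is a motif method. Since $\widehat{\mathcal H}\ne\mathcal H$, after rescaling there are $N_0$ and $x,x'$ with $u_{X_0}(x,x')\le1<\hat u_{X_0}(x,x')$. Label the $\hat u$-cluster of $x$ at resolution $1$ by one site, and all other nodes by a second site. Let $\theta>1$ be the least value of $\hat u_{X_0}$ between the two parts. Assemble $G$ from this labeling for the motif method $\widehat{\mathcal H}$.

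By Lemma 4.2(b), the two sites are separate for $\widehat{\mathcal H}$ at resolution $1$. Part (a) uses only admissibility, so it applies to $\mathcal H$ and gives $G$ height at most $1$. This contradicts Proposition 3.1. ∎

## 5. The envelope of semi-reciprocal clustering

Theorem 4.4(ii) needs some restriction on the number of nodes. Indeed, any finite collection can be replaced by one representer, obtained by gluing its members at a common node. This does not change the method, because each member can be collapsed to the common node.

Gluing barely changes the total size. It is conceivable, however, that one carefully designed representer could do the work of exponentially many others by collapsing in different ways. Our main result excludes this for semi-reciprocal clustering.

**Theorem 5.1.** *For each $t\ge3$ there are $c>0$ and $n_0$, depending only on $t$, with the following property. For all $n\ge n_0$ and all $\kappa\ge1$, every $(n,\kappa)$-model $\Omega$ of $\widehat{\mathcal H}^{\mathrm{SR}(t)}$ satisfies (i) and (ii) of Theorem 4.4, and*
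$$\sum_{\omega\in\Omega}|X_\omega|\ \ge\ \begin{cases}2^{cn\log n}&\text{if }t\ge4,\\[2pt] 2^{cn}&\text{if }t=3.\end{cases}$$

Thus, for $t\ge4$, the model of Proposition 3.3 is optimal up to the constant in the exponent. An error factor does not help, even one that grows arbitrarily with $n$.

The proof, in Appendix A.2, is arithmetic. To each representer $\omega$ we attach a nonzero integer $\Delta_\omega$ with $O(|X_\omega|\log n)$ digits. For a very large set of primes $p$, we construct networks $G_p$ with at most $n$ nodes and height at most $1$. A representer can cross $G_p$ only if $p$ divides $\Delta_\omega$. So the number of these networks that it crosses is $O(|X_\omega|\log n)$.

## 6. Conclusion

Making a motif method excisive costs only a polynomial factor in running time. Unless the method was already excisive, it also forces representers of linear treewidth. For semi-reciprocal clustering with $t\ge4$, a single motif of treewidth two gives rise to a robust method whose smallest description by representers has size $2^{\Theta(n\log n)}$.

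Two questions remain open. For $t=3$, our bounds on total size differ by a factor $\log n$ in the exponent, although they match when representers have at most $n$ nodes. For a general non-excisive motif method, we have not proved an exponential bound on total size when representers may be arbitrarily large.

## Appendix A. Relegated proofs

### A.1. Proof of Theorem 4.4

Suppose first that $\mathcal H$ is excisive, so that $\hat u=u$. Proposition 3.3 gives $u^{\Omega_r}\ge u$. If a witness $\psi$ has support $W$ and ends $x,x'$, then $|W|\le r$, and so
$$u_X^{\Omega_r}(x,x')\le u_W^{\Omega_r}(x,x')=u_W(x,x')\le L(\psi).$$
Applying this along chains gives $u^{\Omega_r}\le u$. Hence $\Omega_r$ represents $\mathcal H$.

Now suppose that $\mathcal H$ is not excisive. Take $N_0$ and $\theta$ from Lemma 4.3, and let $\Omega$ be an $(n,\kappa)$-model with $\kappa<\theta$. All constants below depend only on $r$ and $|X_0|$.

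*The networks.* Take sites $0,\dots,m$, where $m=16q$. For $1\le j\le m$, choose $\pi(j)$ independently and uniformly among the sites $l$ with $|l-j|\ge4q$. There are more than $8q$ choices. Assemble $G_\pi$ from the triples
$$(j-1,\ j\mid\pi(j)),\qquad 1\le j\le m.$$
Let $q$ be the largest integer for which $G_\pi$ has at most $n$ nodes, so that $q=\Theta(n)$. By (T1), $G_\pi$ has height at most $1$. By Lemma 4.2(d), for every $\pi$ some member of $\Omega$ crosses $G_\pi$.

Suppose that $\omega$ crosses $G_\pi$ through $\phi$, and put $s=\sigma\circ\phi$. By Lemma 4.1 and (T2), the values of $s$ at the ends of a frame map are either equal or of the form $j-1,j$. In the latter case we say that the map *uses* $j$. Then
$$\pi(j)\text{ is a value of }s\text{ on the support of that map.}\tag{A.1}$$
The frame is a spanning tree. So $s(X_\omega)$ is an interval, and every $j$ with $j-1,j\in s(X_\omega)$ is used. Since $s$ is nonconstant, this interval contains both $j$ and $\pi(j)$ for some $j$. Thus at least $4q$ indices are used, and $|s(X_\omega)|>4q$.

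*Proof of (ii).* Fix $\omega\in\Omega$ with at most $n$ nodes. At most $(m+1)3^{n}$ functions $s:X_\omega\to\{0,\dots,m\}$ change by at most one along each edge of its frame. For each such function that uses at least $4q$ indices, select $4q$ of them, and for each select one frame map that uses it. These selections do not depend on $\pi$.

Condition (A.1) confines each selected $\pi(j)$ to at most $r$ values. So $\omega$ crosses $G_\pi$ with probability at most $(m+1)3^n(r/(8q))^{4q}$. Since every $G_\pi$ is crossed,
$$|\Omega|\ \ge\ \frac{(8q/r)^{4q}}{(m+1)3^n}\ \ge\ 2^{cn\log n}$$
for some $c>0$ and all large $n$.

*Proof of (i).* Put $w=\lfloor\alpha q\rfloor$, where $0<\alpha\le1/6$ is a small absolute constant. Consider a family of at most $3w$ disjoint intervals of sites whose union $S$ satisfies $q<|S|\le3q$. Call it *closed* if $\pi(j)\in S$ whenever $j-1$ and $j$ lie in the same interval.

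At least $q-3w\ge q/2$ indices $j$ are subject to this condition. So a given family is closed with probability at most $(3/8)^{q/2}$. A family is determined by its sets of left and right endpoints. For small enough $\alpha$, the number of families is therefore at most
$$\Bigg(\sum_{i\le3w}\binom{m+1}{i}\Bigg)^2\le2^{q/2}.$$
As $(3/4)^{q/2}<1$, some $\pi$ has no closed family. Fix this $\pi$, a representer $\omega\in\Omega$ that crosses $G_\pi$, and the corresponding $\phi$ and $s$.

Suppose that $\omega$ has a tree decomposition with bags of at most $w$ nodes. We may assume that it is rooted and that each bag has at most two children. Choose a lowest bag $Z$ such that the union $Y$ of the bags in its subtree has $|s(Y)|>q$. The root has this property, so $Z$ exists. By minimality, $S:=s(Y)$ satisfies
$$q<|S|\le2q+w\le3q.$$
In particular, $Y\ne X_\omega$. By the separation property of tree decompositions, no edge of $\omega$ joins $Y\setminus Z$ to $X_\omega\setminus Y$.

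Form a graph on $S$ by joining $j-1$ and $j$ whenever $j$ is used by a frame map with support in $Y$. Its components are disjoint intervals. By (A.1), each of its edges $\{j-1,j\}$ has $\pi(j)\in S$. We claim that it has at most $3w$ components.

Let $S_0$ be the set of values of $s$ on those frame supports that meet $Z$. Applying Lemma 4.2(c) at $\phi(z)$ for each $z\in Z$ gives $|S_0|\le3w$.

Given $z\in Y$, follow the frame from $z$ to a node outside $Y$. Stop at the first frame map whose support is not contained in $Y$, and let $z'$ be the end at which we reach it. Then $z'\in Y$, and $s(z')$ lies in the component of $s(z)$. The support of this map is connected and meets both $Y$ and its complement, so it meets $Z$. Hence $s(z')\in S_0$.

Every component thus meets $S_0$, which proves the claim. The components form a closed family, a contradiction. Therefore $\omega$ has treewidth at least $w$, and $w=\Theta(n)$. ∎

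### A.2. Proof of Theorem 5.1

Put $k=t-1$, choose $\theta>\kappa$, and take $N_0=N_{k,\theta}$. By Example 3.2, the conditions of Lemma 4.3 hold with $P=\{0\}$, $Q=\{k\}$, and $R$ the remaining nodes. The constants in Appendix A.1 depend only on $r=|X_0|=2k$. This proves (i) and (ii) for every $\kappa$.

We now prove the size bound. All implicit constants depend only on $k$. Let $\zeta$ be a primitive $2k$th root of unity, and put $\mathcal O=\mathbb Z[\zeta]$ and $V=\mathcal O^2$. Fix a maximal ideal $\mathfrak m$ of $\mathcal O$ containing $2$. If $k=2$, let $b=2$. If $k\ge3$, let $b\ge4$ be a power of two, to be chosen later. We identify scalars with scalar matrices.

**Claim A.1.** *There is a monic polynomial $g(\xi)=\sum_{l=0}^kg_l\xi^l$, with $2\times2$ matrices over $\mathcal O$ as coefficients, such that:*

1. *$\sum_lg_l=0$, and $\tilde g\,g=\xi^{2k}-1$ for some matrix polynomial $\tilde g$ over $\mathcal O$;*
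2. *$g\equiv\xi^k-1\pmod{\mathfrak m}$;*
3. *the matrix $C:=-g_{k-1}$ satisfies $C^2-\tau C=\pm b$ for some $\tau\in\{0,2\}$;*
4. *in a fixed $\mathbb Z$-basis of $V$, each $g_l$ has entries of absolute value $O(b)$.*

*Proof.* For $k=2$, take $g=(\xi-\mathrm i)(\xi-1)$. This divides $\xi^4-1$, and $\mathrm i\equiv1\pmod{\mathfrak m}$. Here $C=1+\mathrm i$ and $C^2-2C=-2$.

Let $k\ge3$. Put $\eta=\zeta^2$ and $\varepsilon=\zeta^{k'}$, where $k'$ is the largest odd divisor of $k$. Then $\varepsilon^k=-1$. The order of $\varepsilon$ is a power of two, so $\varepsilon\equiv1\pmod{\mathfrak m}$.

Put $j^*=1+\lfloor k/2\rfloor$, so that $2\le j^*\le k-1$. Let $J=\{1,\dots,k-1\}$ if $k$ is odd, and $J=\{1,j^*\}$ if $k$ is even. Define
$$M_1=\begin{pmatrix}\eta&b/2\\0&\varepsilon\eta\end{pmatrix},\qquad M_{j^*}=\begin{pmatrix}\eta^{j^*}&0\\2&\varepsilon\eta^{j^*}\end{pmatrix}.$$
For the other indices $0\le j<k$, put $M_j=\operatorname{diag}(\eta^j,\varepsilon\eta^j)$ if $j\in J$, and $M_j=\eta^j$ otherwise. Set
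$$g=(\xi-M_{k-1})\cdots(\xi-M_1)(\xi-M_0).$$

Since $M_0=1$, we have $\sum_lg_l=0$. Each $M_j$ is annihilated by $(\xi-\eta^j)(\xi-\varepsilon\eta^j)$. With $M_j'=(1+\varepsilon)\eta^j-M_j$, this gives
$$(\xi-M_j')(\xi-M_j)=(\xi-\eta^j)(\xi-\varepsilon\eta^j).$$
The right side is scalar, and so commutes with everything. Hence $\tilde g=(\xi-M_0')\cdots(\xi-M_{k-1}')$ satisfies $\tilde gg=(\xi^k-1)(\xi^k+1)$. This proves 1.

Since $M_j\equiv\eta^j\pmod{\mathfrak m}$, we obtain 2. For 3,
$$C=\sum_jM_j=\begin{pmatrix}0&b/2\\2&\tau\end{pmatrix},\qquad\tau=(\varepsilon-1)\sum_{j\in J}\eta^j.$$
If $k$ is odd, then $\varepsilon=-1$ and $\tau=2$. If $k$ is even, then $\eta^{j^*}=-\eta$ and $\tau=0$. The Cayley–Hamilton theorem gives $C^2-\tau C=b$. Finally, $b$ occurs in only one factor of $g$, which proves 4. ∎

Call a sequence $y:\mathbb Z_{2k}\to V$ *balanced* if
$$\sum_{l=0}^kg_l\,y_{j+l}=0\qquad\text{for all }j.\tag{A.2}$$
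Constant sequences are balanced, and so are rotations of balanced sequences. Any $k$ consecutive terms can be prescribed. Indeed, (A.2) extends them by recurrence, and $\tilde gg=\xi^{2k}-1$ makes the result $2k$-periodic. By property 2, the antipodal terms $y_j$ and $y_{j+k}$ are congruent modulo $\mathfrak m$.

**Claim A.2.** *Let $d\ge1$, and let $p\le b^d$ be an odd prime. There is a network $G_p$ assembled from $N_0$, with $O(b+d)$ nodes, at least two sites, and height at most $1$. Its sites are elements of $V/pV$, and its labelings are reductions modulo $p$ of balanced sequences.*

*Proof.* We grow a set $S\subset V$, starting from $\{0,v_0\}$ with $v_0=(1,0)^{\mathsf T}$. A *step* prescribes $k$ consecutive terms from $S$, completes them to a balanced sequence, and adds all terms to $S$. We make $S$ a graph by joining the antipodal terms of each such sequence. Each new element is adjacent to an old one, so every element is connected to $0$ or to $v_0$. Adjacent elements are congruent modulo $\mathfrak m$.

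Put $F=-g_0$. A balanced sequence with $y_l=0$ for $0<l<k-1$ satisfies
$$y_k=Fy_0+Cy_{k-1}.$$
Let $v,v'\in S$. Prescribing positions $0,\dots,k-1$ produces $Fv+Cv'$. Prescribing positions $1,\dots,k$ produces an element $v''$ with $Fv''=v-Cv'$. So a step of the second kind followed by a step of the first kind produces either of $v\pm Cv'$: use $0$ in place of $v'$ in one of the two steps.

We can thus produce $Cv'$, and then add or subtract $C(Cv')$ and $\tau Cv'$. By property 3, the operation
$$(v,v')\mapsto v+bv'\tag{A.3}$$
takes at most eight steps.

Choose an integer $0\le a<p$ with $1+b^2a\equiv0\pmod p$. With $b-1$ operations (A.3), we obtain $jbv_0$ for all $0\le j<b$. The number $a$ has at most $d$ digits in base $b$, so Horner's rule gives $abv_0$ in $d$ further operations. One more gives
$$v_*=(1+b^2a)v_0.$$
In total we have used at most $8(b+d)$ steps.

Since $v_*\equiv v_0\not\equiv0\pmod{\mathfrak m}$, the element $v_*$ is connected to $v_0$. Modulo $p$ it equals $0$. So the image of the graph in $V/pV$ is connected, and it contains the distinct elements $0$ and $v_0$.

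Use the image of $S$ as the set of sites, with one labeling for each step. Antipodal nodes of $N_0$ merge at resolution $1$, so Lemma 4.2(a) gives height at most $1$. ∎

**Claim A.3.** *A representer $\omega\in\Omega$ crosses $G_p$ for at most $O(|X_\omega|\log b)$ primes $p$.*

*Proof.* Put $\nu=|X_\omega|-1$. Let $\psi_1,\dots,\psi_\nu:\mathbb Z_{2k}\to X_\omega$ be the frame, and fix a node $z_0$. Identify the functions $y:X_\omega\to V$ satisfying $y(z_0)=0$ with $V^\nu$. Define an $\mathcal O$-linear map $T:V^\nu\to V^\nu$ by
$$(Ty)_j=\sum_{l=0}^kg_l\,y(\psi_j(l)).$$
Modulo $\mathfrak m$, the right side is $y(\psi_j(k))-y(\psi_j(0))$. These are the differences along the edges of a spanning tree, so $T$ is invertible modulo $\mathfrak m$. Its determinant over $\mathcal O$ is therefore nonzero, and $T$ is injective.

View $T$ as a square integer matrix. Its determinant $\Delta_\omega$ is a nonzero integer that does not depend on $p$. By property 4, the matrix has $O(\nu)$ rows, each of $\ell_1$-norm $O(b)$. Hence $\log_2|\Delta_\omega|=O(\nu\log b)$.

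Suppose that $\omega$ crosses $G_p$ through $\phi$, and put $s=\sigma\circ\phi:X_\omega\to V/pV$. By Lemma 4.1, each $\phi\circ\psi_j$ has cost less than $\theta$. By Lemma 4.2(b) and Example 3.2, $s\circ\psi_j$ is constant or a rotation of a labeling. In either case it satisfies (A.2) modulo $p$.

Since $\sum_lg_l=0$, the function $s-s(z_0)$ lies in the kernel of $T$ modulo $p$. It is nonzero because $s$ is nonconstant. Thus $p$ divides $\Delta_\omega$, which has at most $\log_2|\Delta_\omega|$ prime divisors. ∎

It remains to choose the parameters. Suppose that all the networks in Claim A.2 have at most $n$ nodes. By Lemma 4.2(d), each is crossed by a member of $\Omega$. By Chebyshev's theorem [11], the number of odd primes up to $x\ge3$ is at least a positive constant times $x/\log x$. Claim A.3 now gives
$$\sum_{\omega\in\Omega}|X_\omega|\ \ge\ c'\,\frac{b^d}{d\,(\log b)^2}$$
for some $c'>0$ depending only on $k$.

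For $k=2$, we have $b=2$ and can take $d=\Theta(n)$. This gives the bound $2^{cn}$. For $k\ge3$, we can take $b=d$ to be a power of two of order $n$. This gives the bound $2^{cn\log n}$. ∎
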